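\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\uf}{\mathfrak{uf}}
\DeclareMathOperator{\fld}{fld}
\DeclareMathOperator{\bl}{bl}
\DeclareMathOperator{\edge}{edge}

\title{When Does AI Stop Trading? A Sharp Equilibrium Threshold\\ for Agents That Read a Clock in Different Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

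\begin{document}
\maketitle

\begin{abstract}
Li and Deng showed that two deterministic agents with slightly different computational power reach a Nash equilibrium, their no-trade outcome, but that this fails once agents may use less than their full power. We show that a difference in architecture restores equilibrium, and we determine how large a gap in power it can absorb. Each of finitely many agents reads a common clock of length $T$ in one pass, most significant digit first, in its own fixed base and with at most $\tau_i$ memory states. Assume that $T\to\infty$, that every $\tau_i/\log T\to\infty$, and that any two bases are equal or multiplicatively independent. Then every finite game has pure approximate equilibria with vanishing error if and only if
\[
\tau_i=o\Bigl(\min\bigl\{(\tau_jT^{\kappa_{ij}})^{1/(1+\kappa_{ij})},\ T/\log T\bigr\}\Bigr)\qquad\text{for all }i\ne j,
\]
where $\kappa_{ij}$ is a total variation distance between the prime factorizations of the two bases. Under this condition every mixed Nash equilibrium is realized in the limit, without randomness or secrets, even against deviators who also keep a bounded memory of past play. Up to a constant, the threshold is the worst-case number of states needed to translate a machine from one base into the other.
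\end{abstract}

\section{Introduction}

Rational agents with a common prior do not trade on information alone~\cite{Aumann,MS}. Li and Deng~\cite{LD} asked whether limited computation changes this. In their \emph{unfolding game}, deterministic agents commit to action sequences and receive long-run average payoffs. Reaching a Nash equilibrium is read as ``no trade,'' and failing to reach one as ``trade.'' We use these words in the same sense.

Li and Deng measure power by the period of a sequence. They prove that two agents reach an equilibrium in every game exactly when their periods are almost coprime. This result requires each agent to use its assigned period. If shorter periods are allowed, the stronger agent can copy the weaker one, and even Matching Pennies has no equilibrium. The same obstacle appears whenever one agent's strategies include the other's.

This leaves a basic question. \emph{When can deterministic agents sustain a mixed equilibrium, if they know each other's programs and may use any part of their resources?}

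We answer it for agents that compute their action from the round number. An agent reads this number digit by digit with limited memory, as a recurrent model reads a timestamp. Its \emph{power} is its number of memory states, and its \emph{architecture} is the base in which it reads. As the clock length $T$ and the memories grow, we find the following.
\begin{enumerate}
\item \textbf{Translation has a sharp cost.} A machine with $\tau$ states can be rewritten in another base with $O(\Lambda)$ states, where $\Lambda=\min\{(\tau T^\kappa)^{1/(1+\kappa)},T/\log T\}$ and $\kappa\in[0,1]$ is an explicit distance between the bases. If $\tau/\log T\to\infty$, then for some machines $o(\Lambda)$ states predict asymptotically no better than chance.
\item \textbf{This cost decides whether there is trade.} Suppose all memories grow faster than $\log T$, and any two bases are equal or multiplicatively independent. Then any fixed number of agents reach an equilibrium in every game if and only if each agent's memory is negligible compared with its cost of translating each other agent.
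\item \textbf{Beyond the threshold, only one side can mix.} Suppose the memories are $T^{\alpha_i+o(1)}$ with $\alpha_i<1$, and one agent's exponent is strictly above the threshold for translating another. Then a game between these two reaches an equilibrium exactly when it has a Nash equilibrium in which the weaker agent plays a pure action.
\end{enumerate}
Li and Deng close by asking about many agents, and about under-utilization in general games. Our results address both questions for memory-bounded agents, rather than for their period-bounded ones.

Repeated games played by automata usually let players randomize over machines~\cite{BP}. Equilibria can disappear when randomness is costly or computation is limited~\cite{HP,HPR}, and cryptography can reduce the amount of secret randomness needed~\cite{HNU}. Purification theorems replace mixing by private signals~\cite{AKRRW}. Our agents have no private information at all, and we use no hardness assumption.

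The incompatibility of different bases goes back to Cobham~\cite{Cobham}. For fixed automata, there is a density version~\cite{BK} and announced work on intersections of automatic sets~\cite{AKM}, and digit sums in coprime bases are known to be jointly distributed as expected~\cite{Kim}. The closest result to our translation theorem is due to Shallit~\cite{Shallit}, who gave sequences that need few states in some bases and many in others. We have not found the worst-case translation cost, or the exponent $\kappa$, in earlier work.

\section{Clock Readers: A Model for Agents Free to Under-utilize}

\subsection{From Periods to a Common Clock}

Write $[T]=\{0,\dots,T-1\}$. All agents see a clock that runs through $[T]$ and then restarts.

\begin{definition}[Unfolding game with a clock]
Let $\G$ be a finite normal-form game with $k\ge2$ players, action sets $S_i$ and payoffs $u_i$. A strategy of player $i$ is a map $s_i:[T]\to S_i$, played cyclically. The long-run average payoff of a profile $s$ is
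\[
u_i^\uf(s)=\frac1T\sum_{t\in[T]}u_i(s(t)).
\]
The \textbf{joint folding} $\fld(s)$ is the distribution of the action profile $s(t)$ for uniform $t\in[T]$.
\end{definition}

\subsection{Defining Rationality as Working Memory}

\begin{definition}[Reader]
Let $b\ge2$, and let $D$ be least with $b^D\ge T$. A \textbf{base-$b$ reader with $\tau$ states} receives the $D$ base-$b$ digits of $t\in[T]$, most significant first. It starts in a fixed state. Each new state is a function of the old state, the digit and the digit's position. The output is a function of the final state. We write $W_b(f)$ for the least number of states of a base-$b$ reader computing $f$.
\end{definition}

Readers are the ordered decision diagrams of complexity theory~\cite{Wegener}. An agent with base $b_i$ and \textbf{rationality level} $\tau_i$ may play any $s_i$ with $W_{b_i}(s_i)\le\tau_i$. Under-utilization is therefore always allowed.

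\begin{remark}
In any base, $p$ states suffice to compute $t\bmod p$. So between restarts of the clock, an agent can play every sequence of period at most $\tau_i$. In particular, coprime periods alone give no protection against a stronger agent.
\end{remark}

We use the equilibrium notion of~\cite{LD}. Throughout, the number of agents and their bases are fixed, while $T$ and the $\tau_i$ depend on a stage $n\to\infty$.

\begin{definition}[Equilibrium for almost rational readers]
The agents are \textbf{almost rational} if $T\to\infty$ and every $\tau_i\to\infty$. They \textbf{reach a Nash equilibrium} in $\G$ if there are feasible profiles $s^{(n)}$ and numbers $\epsilon_n\to0$ such that no agent gains more than $\epsilon_n$ by a feasible unilateral deviation from $s^{(n)}$.
\end{definition}

\section{Almost Rational Readers and the Conditions for Trade}

\subsection{The Cost of Translation}

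Let $v_p(b)$ be the exponent of the prime $p$ in $b$. The numbers $\pi_b(p)=v_p(b)\log p/\log b$ form a probability distribution on the primes.

\begin{definition}[Distance and translation cost]
The \textbf{distance} between bases $b$ and $c$, and the \textbf{translation cost} at distance $\kappa$, are
\[
\kappa(b,c)=1-\sum_p\min\{\pi_b(p),\pi_c(p)\},\qquad
\Lambda_\kappa(\tau,T)=\min\Bigl\{(\tau T^\kappa)^{1/(1+\kappa)},\ \frac T{\log T}\Bigr\}.
\]
For two agents, put $\kappa_{ij}=\kappa(b_i,b_j)$ and $\Lambda_{ij}=\Lambda_{\kappa_{ij}}(\tau_j,T)$.
\end{definition}

The distance is $1$ exactly for coprime bases. It is $0$ exactly when both bases are powers of one integer. Otherwise the bases are called \emph{multiplicatively independent}. For example, $\kappa(2,10)\approx0.70$ and $\kappa(6,12)\approx0.17$. The next theorem explains why $\Lambda_{ij}$ is the cost to agent $i$ of translating agent $j$.

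\begin{theorem}[Translation]\label{thm:translation}
Fix bases $b,c\ge2$ and a finite alphabet $\Sigma$, and let $\kappa=\kappa(b,c)$.
\begin{enumerate}
\item There is a constant $C$ such that, for all $T\ge2$, every $f:[T]\to\Sigma$ with $W_b(f)\le\tau$ has $W_c(f)\le C\Lambda_\kappa(\tau,T)$.
\item Suppose $T\to\infty$, $\tau/\log T\to\infty$ and $Q=o(\Lambda_\kappa(\tau,T))$. Then there are $f:[T]\to\{\pm1\}$ with $W_b(f)\le\tau$ such that every $g:[T]\to\{\pm1\}$ with $W_c(g)\le Q$ agrees with $f$ on a fraction $1/2+o(1)$ of $[T]$, uniformly in $g$.
\end{enumerate}
\end{theorem}

\subsection{Main Result: Translation as the Driver of Trade}

\begin{theorem}\label{thm:main}
Consider $k\ge2$ almost rational readers with $\tau_i/\log T\to\infty$ for every $i$. Suppose any two of their bases are equal or multiplicatively independent. The following statements are equivalent:
\begin{enumerate}
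\item $\tau_i=o(\Lambda_{ij})$ for all $i\ne j$.
\item The agents reach a Nash equilibrium in every finite $k$-player game.
\end{enumerate}
\end{theorem}

The assumption on the bases excludes only distinct powers of one integer, such as $4$ and $8$. The first statement says that $\tau_i\log T=o(T)$ and
\[
\frac{\tau_i}{\tau_j}=o\left(\Bigl(\frac T{\tau_i}\Bigr)^{\kappa_{ij}}\right).
\]
The left side is agent $i$'s advantage in power. The right side is the advantage that the difference in architecture can absorb. The condition involves only pairs, although a deviator in a multi-player game could also profit from correlations among several opponents.

For identical power the criterion is simpler, and memory may grow arbitrarily slowly.

\begin{corollary}\label{cor:identical}
Consider almost rational readers with a common level $\tau$, any two of whose bases are equal or multiplicatively independent. They reach a Nash equilibrium in every finite game if and only if their bases are distinct and $\tau\log T=o(T)$.
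\end{corollary}

\subsection{Recovering the Equilibria of the Original Game}

The positive results follow from a stronger statement. It needs a condition only for the agents who must mix, and it lets deviators react to past play.

\begin{definition}[Shielded agent]\label{def:shield}
Agent $j$ is \textbf{shielded} if one of the following holds:
\begin{enumerate}
\item[(a)] $\tau_j/\log T\to\infty$, and $\tau_i=o(\Lambda_{ij})$ for all $i\ne j$.
\item[(b)] For some $\delta>0$, we have $\tau_i\le T^{\kappa_{ij}/(1+\kappa_{ij})-\delta}$ for all $i\ne j$ and all large $n$.
\end{enumerate}
\end{definition}

\begin{definition}[Deviation with feedback]
A \textbf{$K$-feedback deviation} of agent $i$ consists of a sequence $y:[T]\to[K]$ with $W_{b_i}(y)\le\tau_i$ and an automaton with $K$ states that persist across rounds. At clock time $t$, the automaton chooses an action from its state and $y(t)$. It then updates its state using $y(t)$ and the realized action profile.
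\end{definition}

Every ordinary deviation is an $|S_i|$-feedback deviation.

\begin{theorem}[Correspondence]\label{thm:corr}
Consider almost rational readers with arbitrary bases. Let $\sigma$ be a Nash equilibrium of a finite game $\G$, and suppose every agent $j$ for which $\sigma_j$ is not pure is shielded. Then there are feasible profiles $s^{(n)}$ such that:
\begin{enumerate}
\item $\fld(s^{(n)})\to\sigma_1\otimes\dots\otimes\sigma_k$, and hence $u_i^\uf(s^{(n)})\to u_i(\sigma)$.
\item For every fixed $K$, the largest gain in long-run average payoff from a $K$-feedback deviation tends to $0$. In particular, the agents reach a Nash equilibrium.
\end{enumerate}
\end{theorem}

\subsection{Proof Idea and Example}

Cut a strategy into blocks whose length $L$ is a power of the reader's base. Once the reader has seen the digits that locate a block, its state determines that whole block. So a strategy is affordable essentially when it has at most $\tau$ different blocks of each such length. For example, the parity of the binary digit sum has two blocks of length $4$, but already four of length $3$ in its first $24$ terms:
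\[
\begin{array}{ll}
L=4:&0110\ \ 1001\ \ 1001\ \ 0110\ \ 1001\ \ 0110\\
L=3:&011\ \ 010\ \ 011\ \ 001\ \ 011\ \ 010\ \ 010\ \ 110.
\end{array}
\]
Now let a base-$c$ agent play Matching Pennies against a base-$b$ agent with $\tau$ states.

\subsubsection*{Case 1: Trade (Translation Is Affordable)}

Let $L$ be a power of $c$. A block of the opponent's strategy is determined, roughly, by one of $\tau$ states and by its offset against the opponent's blocks of similar length. The offset is a multiple of a greatest common divisor of size about $L^{1-\kappa}$, so it takes about $L^\kappa$ values. Also, there are only $T/L$ blocks in total. The memory needed is therefore about
\[
\max_L\ \min\{\tau L^\kappa,\ T/L\}\approx(\tau T^\kappa)^{1/(1+\kappa)}.
\]
For instance, a ternary agent with a large constant times $T^{2/3}$ states wins every round against a binary agent with $T^{1/3}$ states. The loser can then gain by deviating, so no profile is stable.

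\subsubsection*{Case 2: No Trade (Translation Is Too Expensive)}

Now the base-$b$ agent must make all these blocks nearly orthogonal. It picks a length $P$ comparable to $\tau$ and plays many melodies of $P$ notes at once, holding each note for $1,b,b^2,\dots$ rounds respectively. Its action is determined by the sum of the notes. We call this a \emph{canon}, after the musical form whose voices move at different speeds. A canon with one voice is a periodic strategy, as in the counterpoint technique of~\cite{LD}.

A canon is cheap in base $b$, because each digit brings in one more voice. But for most pairs of base-$c$ blocks, some voice is out of phase between the two. That voice makes the blocks nearly orthogonal, even after they are multiplied by the sequences of other agents. A deviator with too few states must answer many such blocks in the same way, and so gains almost nothing. Appendices~\ref{app:upper} and~\ref{app:canon} give the proofs.

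\section{Memory Advantage Leading to Trade}

When memories are powers of the clock length, the threshold becomes a linear inequality. We can then allow all bases, and we can say which two-player games still reach an equilibrium beyond the threshold.

\begin{theorem}\label{thm:exponents}
Consider almost rational readers with arbitrary bases and $\tau_i=T^{\alpha_i+o(1)}$, where $0\le\alpha_i<1$.
\begin{enumerate}
\item If $1-\alpha_j<(1+\kappa_{ij})(1-\alpha_i)$ for all $i\ne j$, the agents reach a Nash equilibrium in every finite game.
\item Suppose $1-\alpha_j>(1+\kappa_{ij})(1-\alpha_i)$ for some $i,j$, and let $\G$ be a finite game in which all other agents have a single action. The agents reach a Nash equilibrium in $\G$ if and only if $\G$ has a Nash equilibrium in which $j$ plays a pure action.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Lambda_{ij}=T^{(\alpha_j+\kappa_{ij})/(1+\kappa_{ij})+o(1)}$. The inequality in the first part says that $\alpha_i$ is below this exponent. So each agent $j$ is shielded, by (a) if $\alpha_j>0$ and by (b) if $\alpha_j=0$. Nash's existence theorem and Theorem~\ref{thm:corr} give the first part.

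For the second part, delete the other agents. The hypothesis gives $\alpha_i>\alpha_j\ge0$, and hence $1-\alpha_i<(1+\kappa_{ij})(1-\alpha_j)$. So $i$ is shielded, and Theorem~\ref{thm:corr} realizes every equilibrium in which $j$ is pure.

Conversely, suppose the profiles $s^{(n)}$ reach a Nash equilibrium, and let $\mu$ be a limit point of $\fld(s^{(n)})$. Since $\tau_i/\Lambda_{ij}\to\infty$, Theorem~\ref{thm:translation} lets $i$ compute $j$'s action and best respond in every round. Thus $a_i$ is a best response to $a_j$ whenever $\mu(a_i,a_j)>0$. Agent $j$ can replace all uses of one action by another without extra states. Thus every $a_j$ of positive probability is a best response to $\mu(\cdot\mid a_j)$. For any such $a_j$, the pair $(\mu(\cdot\mid a_j),a_j)$ is a Nash equilibrium of $\G$.
\end{proof}

\section{Discussion}

Within this model, the results have three implications.
\begin{enumerate}
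\item \textbf{Stability does not need an arms race.} Equilibrium can survive when every agent is free to use less than its power. Agents with the same base always trade in some game, whatever their power.
\item \textbf{The memory an agent lacks is what matters.} In Theorem~\ref{thm:exponents}, $1-\alpha_i$ is the share of the clock's digits that agent $i$ cannot store. Equilibrium survives as long as any two shares differ by a factor of less than $1+\kappa_{ij}$.
\item \textbf{Public programs can act as mixed strategies.} The proof draws each agent's melodies once, independently of the others. The deviator may know all of them.
\end{enumerate}

Several questions remain open.
\begin{enumerate}
\item \textbf{The excluded cases.} For distinct powers of one integer, and for memories that do not outgrow $\log T$, we have Theorem~\ref{thm:exponents} but no exact criterion on its boundary.
\item \textbf{Other outcomes.} We realize every Nash equilibrium. Which correlated equilibria also arise?
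\item \textbf{Stronger agents.} Our lower bounds use a single pass over the digits and bounded feedback. What is the threshold with several passes, or with a growing memory of past play?
\end{enumerate}

\appendix

\section{Readers, Blocks and Translation}\label{app:upper}

This appendix proves the first part of Theorem~\ref{thm:translation}. Throughout, $\kappa=\kappa(b,c)$.

An \emph{aligned interval} of length $L$ is a set $\{uL,\dots,uL+L-1\}$ with $u\ge0$ an integer. A \emph{block} of $f$ is the word that $f$ spells on an aligned interval contained in $[T]$. Let $\bl_L(f)$ be the number of distinct blocks of length $L$. The first lemma is standard~\cite{Wegener}.

\begin{lemma}\label{lem:blocks}
$\max_l\bl_{b^l}(f)\le W_b(f)\le1+\max_l\bl_{b^l}(f)$.
\end{lemma}

\begin{proof}
When $l$ digits remain unread, the state determines the block of length $b^l$ containing $t$. This gives the first inequality. Conversely, take as states at that moment the distinct blocks of length $b^l$, together with one state for the incomplete interval at the end of $[T]$. The next digit selects a subinterval, whose state is determined by the current state and that digit. At $l=0$ the state is $f(t)$.
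\end{proof}

The next lemma is the only arithmetic we need. In the language of~\cite{LD}, it measures the rate at which comparable powers of two bases become almost coprime.

\begin{lemma}\label{lem:gcd}
If $B$ is a power of $b$ and $L$ is a power of $c$, then
\[
\min\{B,L\}^{1-\kappa}\le\gcd(B,L)\le\max\{B,L\}^{1-\kappa}.
\]
\end{lemma}

\begin{proof}
We have $\log\gcd(B,L)=\sum_p\min\{\pi_b(p)\log B,\ \pi_c(p)\log L\}$. Replace both logarithms on the right by the smaller one, or both by the larger one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:translation}, part 1]
Implied constants depend only on $b$, $c$ and $|\Sigma|$. Since $\Lambda_\kappa\ge1$, Lemma~\ref{lem:blocks} reduces the claim to $\bl_L(f)=O(\Lambda_\kappa(\tau,T))$ for every power $L\le T$ of $c$. The case $L=1$ is trivial, so let $L\ge2$.

We always have $\bl_L(f)\le\min\{|\Sigma|^L,T/L\}$. Either $|\Sigma|^L\le\sqrt T$, or $L$ is at least a constant times $\log T$. In both cases $\bl_L(f)=O(T/\log T)$. Put
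\[
L_*=(T/\tau)^{1/(1+\kappa)},\qquad \Lambda_*=T/L_*=\tau L_*^\kappa=(\tau T^\kappa)^{1/(1+\kappa)}.
\]
It remains to show that $\bl_L(f)=O(\Lambda_*)$. This is clear if $L\ge L_*$, so let $L<L_*$. Fix a base-$b$ reader for $f$ with $\tau$ states.

Suppose $\kappa=0$, and let $B$ be the least power of $b$ with $B\ge L$. Then $L$ divides $B$. Each block lies in an aligned interval of length $B$, at one of at most $b$ offsets. Hence $\bl_L(f)\le b\tau=b\Lambda_*$.

Suppose $\kappa>0$. For an aligned interval $I\subseteq[T]$ of length $L$, let $B$ be the largest power of $b$ such that $I$ is not contained in an aligned interval of length $B$. Then $I$ lies in an aligned interval $J$ of length $bB$, so $B\ge L/b$. Also, $I$ contains $x-1$ and $x$ for some multiple $x$ of $B$. We count the blocks with a given $B$ in two ways.
\begin{itemize}
\item Different intervals $I$ have different $x$, so there are at most $T/B$ of them.
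\item The block is determined by the reader's state after the digits that locate $J$, by $x-\min J$, and by $x-\min I$. The first takes at most $\tau$ values and the second at most $b$. The third is a multiple of $\gcd(B,L)$ in $(0,L)$. By Lemma~\ref{lem:gcd}, it takes at most $L/(L/b)^{1-\kappa}\le bL^\kappa$ values.
\end{itemize}
Use the first count for $B\ge L_*$ and the second for $L/b\le B<L_*$. With $z=L_*/L$, this gives
\[
\bl_L(f)\le\frac{2T}{L_*}+(2+\log_bz)\,b^2\tau L^\kappa
=\Lambda_*\bigl(2+b^2z^{-\kappa}(2+\log_bz)\bigr).
\]
The last factor is bounded on $z\ge1$, because $\kappa>0$.
\end{proof}

\section{The Canon Technique}\label{app:canon}

This appendix proves the second part of Theorem~\ref{thm:translation}, then Theorem~\ref{thm:corr}, and finally Theorem~\ref{thm:main} and Corollary~\ref{cor:identical}.

\subsection{Preparations}

\begin{definition}[Canons, voices and notes]
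Let $m\ge2$ and $P\ge b$. A base-$b$ \emph{canon} with length $P$ and modulus $m$ is the random sequence
\[
F(t)=\sum_{l=0}^{D-1}\psi_l\bigl(\lfloor t/b^l\rfloor\bmod P\bigr)\in\Z_m,\qquad t\in[T],
\]
where all values $\psi_l(x)$, $x\in\Z_P$, are independent and uniform in $\Z_m$. The $l$-th summand is \emph{voice} $l$. We say that round $t$ uses \emph{note} $\lfloor t/b^l\rfloor\bmod P$ of this voice.
\end{definition}

The idea of summing independent random tables comes from tabulation hashing~\cite{PT}. Every realization satisfies $W_b(F)\le mP$: the reader keeps the number formed by the digits read so far modulo $P$, together with the partial sum.

Let $\D$ be the closed complex unit disc. For $H:[T]\to\D$, define
\[
\edge_{L,Q}(H)=\sup\Bigl\{\Bigl|\frac1T\sum_{t\in[T]}H(t)g(t)\Bigr|\ :\ g:[T]\to\D,\ \bl_L(g)\le Q\Bigr\}.
\]
Let $L<T$ and $N=\lfloor T/L\rfloor$. For $u,v\in[N]$, the correlation of the $u$-th and $v$-th blocks of $H$ is
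\[
Z_{uv}=\frac1L\sum_{r\in[L]}H(uL+r)\overline{H(vL+r)}.
\]
For $\eta>0$, let $\beta_\eta$ be the fraction of pairs $(u,v)\in[N]^2$ with $|Z_{uv}|>\eta$. The following grouping argument is familiar from one-way communication complexity.

\begin{lemma}\label{lem:group}
$\edge_{L,Q}(H)\le\sqrt\eta+\sqrt{Q\beta_\eta}+L/T$.
\end{lemma}

\begin{proof}
Given $g$, partition $[N]$ into at most $Q$ classes according to the block of $g$. Let a class $U$ contain $e_U$ ordered pairs with $|Z_{uv}|>\eta$. By Cauchy--Schwarz in $r$,
\[
\Bigl|\frac1L\sum_{r\in[L]}\sum_{u\in U}H(uL+r)g(uL+r)\Bigr|
\le\Bigl(\sum_{u,v\in U}Z_{uv}\Bigr)^{1/2}\le\sqrt\eta\,|U|+\sqrt{e_U}.
\]
Since $\sum_Ue_U\le\beta_\eta N^2$, the sum over classes is at most $N(\sqrt\eta+\sqrt{Q\beta_\eta})$. Multiply by $L/T\le1/N$. The fewer than $L$ remaining rounds contribute at most $L/T$.
\end{proof}

\subsection{Voices out of Phase}

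In this subsection, $L<T$ is a power of $c$, and $F$ is a base-$b$ canon with $\gcd(P,c)=1$. We take
\[
H(t)=\chi(F(t))R(t),
\]
where $\chi$ is a nontrivial character of $\Z_m$ and $R:[T]\to\D$ is any fixed sequence. Later, $R$ will account for the other agents. All bounds are uniform in $R$.

The \emph{shift} of a pair $(u,v)$ is $h=(v-u)L$. Voice $l$ is \emph{out of phase} at shift $h$ if the fractional part $\{h/(Pb^l)\}$ lies in $[1/P,1-1/P]$. In that case rounds $t$ and $t+h$ always use different notes of voice $l$. Indeed, modulo $P$ their notes differ by the floor or the ceiling of $P\{h/(Pb^l)\}\in[1,P-1]$.

\begin{lemma}\label{lem:voice}
If voice $l$ is out of phase at the shift of $(u,v)$, then
\[
\Pr[|Z_{uv}|>\eta]\le4\exp\bigl(-\gamma\min\{P,L/b^l\}\bigr),\qquad\text{where }\gamma=\eta^2/64.
\]
\end{lemma}

\begin{proof}
We use McDiarmid's inequality~\cite{McD}. It states that if a real function $Z$ of independent variables changes by at most $d_x$ when variable $x$ changes, then $\Pr[|Z-\E Z|>\lambda]\le2\exp(-2\lambda^2/\sum_xd_x^2)$.

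Condition on all other voices. Each term of $Z_{uv}$ is a constant times $\chi(\psi_l(x))\overline{\chi(\psi_l(x'))}$ with $x\ne x'$, so $Z_{uv}$ has mean zero. Let $w_x$ be the fraction of terms that use note $x$. Then $\sum_xw_x\le2$. An interval of length $L$ uses a given note at most $b^l\lceil L/(Pb^l)\rceil$ times, so $w_x\le2\theta$, where $\theta=1/P+b^l/L$.

Changing $\psi_l(x)$ changes $Z_{uv}$ by at most $2w_x$, and $\sum_x(2w_x)^2\le16\theta$. Apply the inequality to the real and imaginary parts with $\lambda=\eta/2$. This gives the bound $4\exp(-\eta^2/(32\theta))$. Finally, $\theta\le2/\min\{P,L/b^l\}$.
\end{proof}

\begin{lemma}\label{lem:residue}
Put $\rho=1/(PL^\kappa)+1/N$. If $b^l\le L$, then each residue class modulo $Pb^l$ contains the shifts of at most a fraction $(L/b^l)\rho$ of all pairs.
\end{lemma}

\begin{proof}
As $\gcd(P,L)=1$, the residue of the shift determines $v-u$ modulo $q=Pb^l/\gcd(b^l,L)$. So the fraction is at most $1/q+1/N$. Lemma~\ref{lem:gcd} gives $1/q\le(L/b^l)/(PL^\kappa)$.
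\end{proof}

We can now show that a canon is unpredictable in base $c$. The two cases match those of Definition~\ref{def:shield}.

\begin{proposition}\label{prop:canon}
Fix $b,c,m$. Let $T\to\infty$, $Q\ge1$ and $\gcd(P,c)=1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $P/\log T\to\infty$ and $Q=o(\Lambda_\kappa(P,T))$.
\item[(b)] $Q\le T^{\kappa/(1+\kappa)-\delta}$ for a fixed $\delta>0$, and $P\ge b\cdot4^{2/\delta}$ is a constant.
\end{enumerate}
Then there are powers $L$ of $c$, with $L\to\infty$ and $L=o(T)$, such that for every nontrivial $\chi$,
\[
\sup_{R:[T]\to\D}\ \E\,\edge_{L,Q}\bigl(\chi(F)R\bigr)\to0.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:group} and Jensen's inequality, the expected edge is at most $\sqrt\eta+\sqrt{Q\,\E\beta_\eta}+L/T$. So it suffices to choose $L$ such that $Q\,\E\beta_\eta\to0$ for every fixed $\eta>0$, uniformly in $R$.

\paragraph{Case (a).} Let $L$ be the least power of $c$ with
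\[
L\ge\max\Bigl\{(T/P)^{1/(1+\kappa)},\ \sqrt{(T/Q)\log T}\Bigr\}.
\]
The hypothesis on $Q$ gives $L/\log T\to\infty$ and $QL/T\to0$. It also gives $Q/(PL^\kappa)\to0$, because $PL^\kappa\ge(PT^\kappa)^{1/(1+\kappa)}$. Hence $L=o(T)$ and $Q\rho\to0$.

Let $M$ be the largest integer with $b^M\le L$. Sort the pairs by their shift $h$.
\begin{itemize}
\item If $P\nmid h$, voice $0$ is out of phase.
\item If $Pb^{l-1}\mid h$ and $Pb^l\nmid h$ with $1\le l\le M$, then $\{h/(Pb^l)\}\in[1/b,1-1/b]$. So voice $l$ is out of phase. By Lemma~\ref{lem:residue}, these pairs form a fraction at most $b(L/b^l)\rho$.
\item The remaining pairs have $Pb^M\mid h$, and they form a fraction at most $b\rho$.
\end{itemize}
Apply Lemma~\ref{lem:voice} to the first two kinds. For the second kind, bound the probability by $4e^{-\gamma P}+4e^{-\gamma L/b^l}$. This gives
\[
\E\beta_\eta\le8e^{-\gamma\min\{P,L\}}+4b\rho\sum_{l=1}^M\frac L{b^l}e^{-\gamma L/b^l}+b\rho.
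\]
Since $xe^{-\gamma x}\le2/(\gamma^2x)$, the sum is at most $4/\gamma^2$. So the last two terms are $O(\rho)=o(1/Q)$. The first term is also $o(1/Q)$, because $Q\le T$ for large $n$ and $\min\{P,L\}/\log T\to\infty$.

\paragraph{Case (b).} Here $\kappa>0$, since $Q\ge1$. Let $L$ be the least power of $c$ with $L\ge T^{1/(1+\kappa)}$. Then $L=o(T)$ and $\rho=O(T^{-\kappa/(1+\kappa)})$. A single voice now has too few notes, so we use many voices together.

Fix $B=b^w$ with $4^{2/\delta}\le B\le P$, and let $M$ be the largest integer with $B^M\le L$. For $r\in[M]$, let $e_r$ be the first base-$B$ digit of $\{h/(PB^r)\}$. Call $r$ \emph{good} if $e_r\notin\{0,B-1\}$, and let $\nu(h)$ be the number of good $r$. If $r$ is good, voice $wr$ is out of phase.

Expand $\E|Z_{uv}|^2$ as an average, over $t,t'$ in the $u$-th aligned interval, of
\[
\E\bigl[H(t)\overline{H(t+h)}\,\overline{H(t')}H(t'+h)\bigr].
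\]
For good $r$, rounds $t'$ and $t'+h$ use different notes of voice $wr$. So the term vanishes unless, for every good $r$, round $t'$ uses the same note as $t$ or as $t+h$.

Fix $t$, and count the surviving $t'$ from the top base-$B$ digit down. There are at most $B+1$ values of $\lfloor t'/B^M\rfloor$. Given $\lfloor t'/B^{r+1}\rfloor$, the $B$ possible values of $\lfloor t'/B^r\rfloor$ are distinct modulo $P$. At most two of them survive if $r$ is good. As $B^M\le L$, we obtain
\[
\E|Z_{uv}|^2\le(B+1)(2/B)^{\nu(h)}.
\]
The string $e_{M-1}\dots e_0$ consists of the first $M$ digits of $\{h/(PB^{M-1})\}$. Each string arises from at most $P$ residues modulo $PB^{M-1}$. Therefore
\[
\sum_{h\bmod PB^{M-1}}(2/B)^{\nu(h)}\le P\Bigl(2+(B-2)\frac2B\Bigr)^M\le P\,4^M\le P\,T^{\delta/2}.
\]
By Lemma~\ref{lem:residue}, each residue accounts for at most a fraction $B^2\rho$ of the pairs. Markov's inequality now gives $\E\beta_\eta\le\eta^{-2}(B+1)B^2P\,T^{\delta/2}\rho$. Hence $Q\,\E\beta_\eta=O(T^{-\delta/2})$.
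\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:translation}, part 2]
The definition of the translation cost gives
\begin{equation}\label{eq:scale}
\Lambda_\kappa(P,T)\ge(P/\tau)\,\Lambda_\kappa(\tau,T)\qquad\text{for }P\le\tau.
\end{equation}
Take $m=2$, and let $P$ be the largest integer with $P\equiv1\pmod c$ and $2P\le\tau$. By \eqref{eq:scale}, case (a) of Proposition~\ref{prop:canon} applies. With $R=1$, some realization of $f=(-1)^F$ has $\edge_{L,Q}(f)\to0$. By Lemma~\ref{lem:blocks}, this edge bounds the correlation of $f$ with every $g$ satisfying $W_c(g)\le Q$.
\end{proof}

\subsection{From Canons to Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Scale the payoffs so that $|u_i|\le1$. Let $J$ be the set of agents for which $\sigma_j$ is not pure. The other agents play their constant actions. Fix an integer $m\ge\max\{2,|S_1|,\dots,|S_k|\}$, which will grow at the end.

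\paragraph{The strategies.} For $j\in J$, choose a map $\lambda_j:\Z_m\to S_j$ that sends the uniform distribution to some $\sigma_j^m$ within $1/m$ of $\sigma_j$ in every coordinate. For $j\notin J$, put $\sigma_j^m=\sigma_j$.

Choose $P_j\equiv1\pmod{b_1\cdots b_k}$ as follows. If $j$ is shielded by (a), take the largest such number with $m^{m+1}P_j\le\tau_j$. Otherwise take a constant $P_j\ge b_j4^{2/\delta}$, with $\delta$ as in (b). Draw independent base-$b_j$ canons $F_{j,e}$, for $j\in J$ and $e\in[m]$, with length $P_j$ and modulus $m$. Agent $j$ uses its canons in rotation:
\[
x_j(t)=F_{j,\,t\bmod m}(t),\qquad s_j(t)=\lambda_j(x_j(t)).
\]
Its reader keeps the number read so far modulo $P_j$ and modulo $m$, together with $m$ partial sums. This takes $m^{m+1}P_j$ states, which is at most $\tau_j$ for large $n$. By \eqref{eq:scale} and Definition~\ref{def:shield}, Proposition~\ref{prop:canon} applies to each $F_{j,e}$ with $c=b_i$ and $Q=\tau_i$, for every $i\ne j$.

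\paragraph{Independence over a window.} Fix an agent $i$ and a sequence $y:[T]\to[m]$ with $W_{b_i}(y)\le\tau_i$. For $t$ uniform in $[T-m+1]$, let
\[
Y(t)=(y(t+r))_{r\in[m]},\qquad X(t)=(x_j(t+r))_{j\in J\setminus\{i\},\,r\in[m]}.
\]
We claim that the canons can be chosen with the following property.
\begin{quote}
$(*)$ Uniformly in $i$ and $y$, the law of $(Y,X)$ is within total variation distance $o(1)$ of the law in which $Y$ is unchanged and $X$ is uniform and independent of $Y$.
\end{quote}
Both $X$ and $Y$ range over sets of fixed size. By Fourier inversion, it suffices to show that
\begin{equation}\label{eq:fourier}
\sup_{y,\,\mathbf y}\Bigl|\frac1T\sum_t\xi(X(t))\,\mathbf 1[Y(t)=\mathbf y]\Bigr|\to0
\end{equation}
for each nontrivial character $\xi=(\chi_{j,r})$ of the range of $X$.

Pick $(j,r)$ with $\chi_{j,r}$ nontrivial. Substitute $t'=t+r$, and split the sum according to $e=t'\bmod m$. On the part with a given $e$,
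\[
\xi(X(t))=\chi_{j,r}(F_{j,e}(t'))\,R(t'),
\]
where $R$ collects the other factors and is set to $0$ outside this part. The other rounds of the window are not congruent to $e$ modulo $m$. So $R$ involves only canons other than $F_{j,e}$, and it is independent of $F_{j,e}$. It also does not depend on $y$ or $\mathbf y$.

Let $L$ be the power of $b_i$ given by Proposition~\ref{prop:canon}. Put $g(t')=\mathbf 1[Y(t'-r)=\mathbf y]$ when $t'<L\lfloor T/L\rfloor$ and $m\le(t'\bmod L)<L-m$, and put $g(t')=0$ otherwise. Using $g$ in place of the indicator changes the average by at most $2m/L+L/T=o(1)$. Each block of $g$ is determined by the corresponding block of $y$, so $\bl_L(g)\le\tau_i$ by Lemma~\ref{lem:blocks}.

Thus each part is at most $\edge_{L,\tau_i}(\chi_{j,r}(F_{j,e})R)+o(1)$, for all $y$ and $\mathbf y$ at once. Condition on the other canons. Proposition~\ref{prop:canon} then shows that this edge tends to $0$ in expectation. There are boundedly many triples $(i,\xi,e)$, so some realization satisfies \eqref{eq:fourier} for all $i$ and $\xi$. This proves $(*)$.

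\paragraph{The outcome.} Apply $(*)$ with $i=1$ and $y=s_1$, encoding $S_1$ in $[m]$. Asymptotically, the other agents' actions have the product law $\sigma_{-1}^m$ and are independent of agent $1$'s action. Applying $(*)$ with $i=2$ shows that agent $1$'s action has limiting law $\sigma_1^m$. Hence $\fld(s)\to\sigma_1^m\otimes\dots\otimes\sigma_k^m$.

\paragraph{Deviations.} Consider a $K$-feedback deviation of agent $i$, with $K\le m$. Let $\Phi_z(Y,X)$ be its average payoff over a window of $m$ rounds that its automaton enters in state $z$. Average over all windows. Those that contain a restart of the clock form a fraction less than $m/T$. So the long-run payoff is at most
\[
\E_t\max_z\Phi_z(Y(t),X(t))+O(m/T).
\]
By $(*)$, at a cost of $o(1)$ we may take $X$ uniform and independent of $Y$. Given $Y$, the opponents' actions are then independent across rounds with law $\sigma_{-i}^m$. For fixed $z$, the deviator's action is determined by $Y$ and the earlier rounds. Therefore
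\[
\Phi_z\le v_i^m+\Delta_z,\qquad v_i^m=\max_{a\in S_i}u_i(a,\sigma_{-i}^m),
\]
where $\Delta_z$ is an average of $m$ martingale differences, each of variance at most $1$. It follows that
\[
\E\max_z\Phi_z\le v_i^m+\Bigl(\sum_z\E\Delta_z^2\Bigr)^{1/2}\le v_i^m+\sqrt{K/m}.
\]
So the gain is at most $v_i^m-u_i(\sigma^m)+\sqrt{K/m}+o(1)$, uniformly over all such deviations.

Finally, let $m=m(n)$ tend to infinity so slowly that the strategies remain feasible and all the $o(1)$ terms still vanish. At the finitely many initial stages, use constant strategies. Then $\sigma^m\to\sigma$, and $v_i^m-u_i(\sigma^m)\to0$ because $\sigma$ is a Nash equilibrium. Both claims follow.
\end{proof}

\subsection{Matching Pennies at the Threshold}

For necessity, an agent with only a small constant fraction of the translation cost must already upset equilibrium. It does so by translating an initial part of the clock.

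\begin{proposition}\label{prop:necessary}
Consider almost rational readers, any two of whose bases are equal or multiplicatively independent. If they reach a Nash equilibrium in every finite game, then $\tau_i=o(\Lambda_{ij})$ for all $i\ne j$.
\end{proposition}

\begin{proof}
Suppose $\tau_i\ge\delta\Lambda_{ij}$ at infinitely many stages, for some $i\ne j$ and $\delta>0$. Restrict attention to these stages. Let $i$ and $j$ choose signs in $\{\pm1\}$, with $u_i=a_ia_j=-u_j$, and give all other agents one action. At any profile the two payoffs sum to $0$, and each of the two agents can obtain at least $0$ with a constant strategy. So if one of them can obtain $\phi$, then one of them gains at least $\phi/2$ by deviating.

If $b_i=b_j$, the agent with at least as many states can play the other's sequence or its negative, and obtain $1$. Hence $\epsilon_n\ge1/2$.

Otherwise $\kappa=\kappa_{ij}>0$. Let $C$ be the constant of Theorem~\ref{thm:translation} for translating from $b_j$ to $b_i$ over $\{\pm1\}$. Fix $\phi\in(0,1)$ with $2C\phi^{\kappa/(1+\kappa)}\le\delta/2$, and put $T'=\lfloor\phi T\rfloor$. For large $n$,
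\[
\Lambda_\kappa(\tau_j,T')\le2\phi^{\kappa/(1+\kappa)}\Lambda_{ij}.
\]
Let $f$ be the restriction of $s_j$ to $[T']$. Then $W_{b_j}(f)\le\tau_j$, since the reader can start in the state reached after the extra leading zeros. By Theorem~\ref{thm:translation}, $W_{b_i}(f)\le\delta\Lambda_{ij}/2\le\tau_i/2$.

Let $g$ equal $f$ on $[T']$. On the remaining rounds, let $g$ be a constant sign that earns a nonnegative total there. At each length, $g$ has at most two blocks that $f$ lacks: a constant one, and one that crosses $T'$. Lemma~\ref{lem:blocks} gives $W_{b_i}(g)\le\tau_i/2+3\le\tau_i$ for large $n$. So $g$ is feasible, and it earns at least $T'/T$. Hence $\epsilon_n\ge\phi/2-o(1)$ along these stages, and no Nash equilibrium is reached.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under the first statement, every agent is shielded by (a). Nash's existence theorem and Theorem~\ref{thm:corr} give the second statement. The converse is Proposition~\ref{prop:necessary}.
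\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:identical}]
With a common level, the condition $\tau=o(\Lambda_{ij})$ holds exactly when $\kappa_{ij}>0$ and $\tau\log T=o(T)$. So Proposition~\ref{prop:necessary} gives necessity. For sufficiency, split the stages into two sets. Along those with $\tau\ge\log^2T$, every agent is shielded by (a). Along the others, every agent is shielded by (b). Apply Theorem~\ref{thm:corr} along each set that is infinite.
\end{proof}

\end{document}
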